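# A square-root barrier for weighted add-delete samplers in Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis-Hastings algorithm of Posch, Arbeiter and Pilz proposes to add a predictor in proportion to an importance weight and to delete it in inverse proportion. We determine how much the choice of weights can gain when the posterior is sparse but diffuse. Suppose that, outside a set of posterior mass $O(1/p)$, models hold less than a quarter of the $p$ predictors and every absent predictor has conditional inclusion odds at least $m/p$, where $m\gg\log p$. Then, for every design and all weights, each predictor enters the stationary chain at rate $O((mp)^{-1/2})$. For sparse, diffuse and weakly dependent posteriors with one compulsory and at least one uncertain predictor, we solve the tuning problem. The best relaxation time has order $\sum_j\sqrt{\pi_j}$, where the $\pi_j$ are the inclusion probabilities, and under asymptotic independence we find the exact constant. In this setting the lower bound extends to a class of state-dependent proposals. If deletions are proposed in proportion to the power $-\theta$ of the weight, the optimum has order $\sum_j\pi_j^{1/(1+\theta)}$, so uniform deletion is best.

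## 1. Introduction

Regression problems with thousands of candidate predictors are now common. Bayesian variable selection is attractive for them because it quantifies the uncertainty of the selection, usually by Markov chain Monte Carlo. A sampler that picks predictors uniformly returns to a given one only once in $p$ iterations, so it is natural to steer it with preliminary information.

We consider the linear model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2I_n),\tag{1}$$
where $\mathbf X$ has columns $\mathbf x_1,\dots,\mathbf x_p$ with $\|\mathbf x_j\|^2\le n$. Posch, Arbeiter and Pilz (2019), referred to as PAP below, attach a weight to each predictor, for example an absolute correlation or ridge coefficient. Their Metropolis-Hastings (MH) algorithm favors adding heavy predictors and deleting light ones. They regard informative weights as essential for large $p$, but leave open how much such weights can achieve.

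Several other ways of steering a sampler have been studied. Guan and Stephens (2011) rank the candidates for addition and delete uniformly. Griffin, Łatuszyński and Steel (2021) tune addition and deletion probabilities from estimated inclusion probabilities, and Zanella and Roberts (2019) use conditional inclusion probabilities. Mixing time bounds for concentrated posteriors are due to Yang, Wainwright and Jordan (2016), Zhou et al. (2022) and Chang and Zhou (2024). Pozza and Zanella (2024) bound the gain from using several proposals per iteration.

The closest work is Zanella (2020, Section 4). For independent binary components with probabilities bounded away from 0 and 1, he computes the limiting flip rates of informed proposals and finds that Barker's balancing function is best. In that regime all these proposals need order $p$ iterations. Inserting the square-root function into his rate formula gives, formally, the constant in our Theorem 2. What is new here is that, for sparse diffuse targets, this constant is the optimum over all weights, that fixed weights attain it as an inverse spectral gap, and that a square-root barrier persists without any independence.

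The mechanism is as follows. A diffuse posterior keeps at least of order $m$ light predictors in a typical model. A predictor that is $x$ times heavier than the median is proposed for addition with probability $O(x/p)$. Once included, it competes with the light predictors and is proposed for deletion with probability $O(1/(xm))$. One of these two probabilities is $O((mp)^{-1/2})$.

Section 2 states the results, and Section 3 evaluates them on two regression posteriors. The proofs are deferred to the appendices.

## 2. Methodology

In this section we recall the model and the sampler. We then give a lower bound for arbitrary designs, followed by the optimal relaxation time under weak dependence.

### 2.1. Hierarchical representation of the model

A model is a nonempty set $A\subseteq\{1,\dots,p\}$ of size $k=|A|$. We write $A+j$ and $A-j$ for addition and deletion. The priors of PAP are
$$p(A)\propto\frac{\tilde p(k)}{k}\sum_{i\in A}p_i,\tag{2}$$
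$$\boldsymbol\beta_A\mid g,\sigma^2\sim\mathcal N\big(\mathbf 0,(g^{-1}\sigma^{-2}\mathbf X_A^T\mathbf X_A+\lambda I_k)^{-1}\big),\quad g\sim\mathrm{IG}(\tfrac12,\tfrac n2),\quad\sigma^2\sim\mathrm{IG}(a,b).\tag{3}$$
The $p_i\ge0$ sum to one and may depend on the data. The ridge term goes back to Gupta and Ibrahim (2007) and Baragatti and Pommeret (2012). It is either on, with $\lambda=\max(1/k,1/300)$, or off, with $\lambda=0$ and $\mathbf X$ of full column rank.

We write $\pi$ for the posterior, $\vartheta=(g,\sigma^2)$, $\pi_j=\pi(j\in A)$ and $v_j=\pi_j(1-\pi_j)$.

### 2.2. Metropolis-Hastings algorithms

Let $u_j(A)$ and $d_j(A)$ be the probabilities of proposing $A+j$ and $A-j$. For positive weights $w_j$ with sum one, $p_h\in(0,1]$ and $|A|\ge2$, the rule of PAP is
$$u_j(A)=p_hw_j,\qquad d_j(A)=p_h\Big(\sum_{i\in A}w_i\Big)\frac{w_j^{-1}}{\sum_{i\in A}w_i^{-1}}.\tag{4}$$
If $|A|=1$, nothing is deleted and $u_j(A)=p_hw_j/\sum_{i\notin A}w_i$. For comparison we fix $\theta\ge0$, put $\tau=1/(1+\theta)$, and consider
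$$u_j(A)=\frac{w_j}{2\sum_{i=1}^pw_i},\qquad d_j(A)=\frac{w_j^{-\theta}}{2\sum_{i\in A}w_i^{-\theta}}.\tag{5}$$
With the remaining probability the model is kept. The case $\theta=0$ is uniform deletion.

For a stationary chain, the rate at which predictor $j$ enters the model is
$$F_j=P(j\notin A_0,\ j\in A_1)=P(j\in A_0,\ j\notin A_1).\tag{6}$$
The lag-$t$ autocorrelation of the inclusion indicator of $j$ is at least $1-tF_j/v_j$. For a reversible chain let $T$ be the relaxation time, that is, the inverse spectral gap. Using the indicator as a test function gives
$$T\ge v_j/F_j.\tag{7}$$

### 2.3. A lower bound for arbitrary designs

Call a sampler *$\theta$-weighted* if, given its entire current state, the probabilities that $j$ enters and leaves are at most
$$\frac{w_j}{\sum_{i\notin A}w_i}\qquad\text{and}\qquad\frac{w_j^{-\theta}}{\sum_{i\in A}w_i^{-\theta}},\tag{8}$$
respectively. This covers (5), and it covers (4) with $\theta=1$. The weights may be any positive functions of the data. The acceptance rule and the updates of $\boldsymbol\beta,g,\sigma^2$ are unrestricted.

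We need a number $q>0$, an integer $s\le p/4$ and a set $\mathcal G$ such that
$$\pi(A+j\mid\vartheta)\ge q\,\pi(A\mid\vartheta)\qquad\text{for }|A|<s,\ j\notin A,\ \vartheta\in\mathcal G.\tag{9}$$
The model of PAP has this property for every data set.

**Lemma 1.** *Suppose that $\tilde p(k+1)\ge\omega\tilde p(k)$ for $1\le k<s$, where $\omega>0$, and let $\Gamma>0$. Put $\mathcal G=\{\min(g,300n/\sigma^2)\le\Gamma\}$ if the ridge is on, and $\mathcal G=\{g\le\Gamma\}$ if it is off. Then, for all $\mathbf X$, $\mathbf y$ and $p_1,\dots,p_p$, condition (9) holds with*
$$q=\frac{\omega}{2\sqrt{e(1+\Gamma)}}.$$

**Theorem 1.** *Assume (9) and $\ell:=\lfloor pq/16\rfloor\ge1$. Put $\delta=\pi(|A|\ge s\text{ or }\vartheta\notin\mathcal G)$. Let $\bar w$ be the $\lceil p/2\rceil$-th smallest weight and $x_j=w_j/\bar w$. Then every $\theta$-weighted sampler with stationary law $\pi$ satisfies, for all $j$,*
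$$F_j\le\min\Big\{\frac{4x_j}{p},\frac{1}{\ell x_j^{\theta}}\Big\}+2^{-\ell}+2\delta\le\Big(\frac4p\Big)^{1-\tau}\ell^{-\tau}+2^{-\ell}+2\delta.\tag{10}$$

Write $m=pq$. If $m\gg\log p$ and $\delta=O(1/p)$, rule (4) therefore needs at least of order $\sqrt{mp}$ iterations to decorrelate any predictor with $v_j$ bounded away from zero. The next result verifies these conditions for the size priors used by PAP, who take $r=1$ and $r=3$.

**Corollary 1.** *Fix $r\ge1$, $\mu>0$ and $\epsilon>0$. Let $\tilde p$ be proportional to the $r$-th power of the $\mathrm{Bin}(p,\mu/p)$ mass function, let the ridge be on, and let*
$$n^{(r+1)/2+\epsilon}\le p\le n^{r+1-\epsilon}.$$
*Let $\mathbf y$ follow (1) with a fixed nonempty active set $A_*$, fixed coefficients and fixed variance $\sigma_*^2$. Assume $\sum_{i\in A_*}p_i\ge1/p$. Then there is a constant $C$ such that, for every sequence of designs, with probability tending to one, rule (4) satisfies*
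$$\max_jF_j\le C\,n^{1/4}p^{-(r+2)/(2r+2)}$$
*simultaneously for all weights and tuning parameters.*

The reciprocal of this bound exceeds $\sqrt p$ by a power of $n$.

### 2.4. The optimal relaxation time

Now let $p\to\infty$, and let $\pi$ be a distribution on the models that contain predictor 1. Prior (2) enforces this restriction when $p_1=1$. For $j\ge2$ put $o_j=\pi_j/(1-\pi_j)\in(0,\infty)$, and define
$$N_\tau=\sum_{j\ge2}\pi_j^\tau,\qquad v=\max_{j\ge2}v_j,\qquad\pi_{\min}=\min_{j\ge2}\pi_j.$$
For a bounded sequence $\Lambda\ge1$ we use the following assumptions.

- **(A1)** $\Lambda^{-1}o_j\le\pi(A+j)/\pi(A)\le\Lambda o_j$ for all $A\ni1$ and $j\notin A$.
- **(A2)** $\operatorname{Var}_\pi f\le\Lambda\sum_{j\ge2}\pi_j\sum_{A\not\ni j}\pi(A)\{f(A+j)-f(A)\}^2$ for all $f$.
- **(A3)** $p\,\pi_{\min}/\log p\to\infty$ and $\liminf v>0$. If $\theta>0$, also $N_1=o(N_\tau)$.

The first two express weak dependence. For independent components they hold with $\Lambda=1$, and (A2) is then the inequality of Efron and Stein (1981). The third says that the posterior is diffuse, has an uncertain predictor, and is sparse.

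The lower bound will allow $u_j(A)$ and $d_j(A)$ to be arbitrary functions of the current model, subject to one condition. For $j\in B$ put
$$\rho_j(B)=u_j(B-j)^{1-\tau}d_j(B)^\tau.\tag{11}$$
Call an add-delete proposal *$K$-even*, where $K\ge1$, if $\rho_j(B)\le K\rho_i(B)$ for all $B\ni1$ and all distinct $i,j\in B-1$. For $\theta=1$, $\rho_j(B)^2$ is the probability of proposing to delete $j$ and then to restore it.

For all weights, rule (5) is 1-even, and so is rule (4) with $\theta=1$.

Another example with $\theta=1$ is the informed proposal of Zanella (2020) that chooses a neighbor $A'$ with probability $\sqrt{\pi(A')/\pi(A)}/Z(A)$. Here $\rho_j(B)^2=1/\{Z(B)Z(B-j)\}$. Assume (A1), (A3) and $\max_jo_j\le p$. Then $Z(A)$ is within a factor $\sqrt\Lambda$ of
$$\sum_{j\notin A}o_j^{1/2}+\sum_{j\in A-1}o_j^{-1/2}.$$
This sum is at least $(p-1)\sqrt{\pi_{\min}}\gg\sqrt p$, while each term is at most $\sqrt p$. So the proposal is $K$-even with $K=(1+o(1))\sqrt\Lambda$.

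**Theorem 2.** *Assume (A1) and (A3), and consider MH chains on the model space.*

*(i) Uniformly over all $K$-even proposals,*
$$T\ge(1-o(1))\frac{v\,N_\tau}{K\Lambda^3},\qquad\text{and for }\theta=1,\qquad T\ge(2-o(1))\frac{\sqrt v\,N_{1/2}}{K\Lambda^3}.$$

*(ii) Assume also (A2), and let $t_j=\min(o_j,1/v)$. Rule (5) with $w_1=1$ and $w_j=t_j^\tau$ has $T=O(N_\tau)$. For $\theta=1$, rule (4) with*
$$p_h=1,\qquad w_1=\frac12,\qquad w_j=\frac{\sqrt{t_j}}{2\sum_{i\ge2}\sqrt{t_i}}\quad(j\ge2)\tag{12}$$
*has $T\le(2+o(1))\Lambda^3\sqrt v\,N_{1/2}$.*

*In particular, under (A1)–(A3) with $\theta=1$ and $\Lambda\to1$, the best relaxation time of rule (4) is*
$$\inf_{w,\,p_h}T=(2+o(1))\sqrt v\sum_{j\ge2}\sqrt{\pi_j}.\tag{13}$$

Part (i) also holds for reversible samplers that carry further parameters, provided the model proposal depends only on the current model. The joint sampler of PAP is of this type.

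The optimal weights (12) spend half of their mass on a predictor that never moves. This keeps the total deletion probability in (4) near one half.

## 3. Comparative studies

In this section we evaluate the bounds analytically on two regression posteriors. In both, $\mathbf X^T\mathbf X=(n-1)I_p$ with $p<n$, the ridge is off, $p_1=1$, and $q=p^{-\alpha}$ for a fixed $\alpha\in(0,1)$.

### 3.1. Study 1: Gaussian noise

Let predictor 1 alone generate the response. Fix $g=n$, fix $\sigma^2$ at its true value, and take $\tilde p(k)=k(q\sqrt{1+g})^k$. The inclusion indicators are then independent under the posterior, with
$$o_j=q\exp\Big\{\frac{g\,z_j^2}{2(1+g)}\Big\},\qquad z_2,\dots,z_p\ \text{i.i.d. }\mathcal N(0,1).$$
The following statements hold in probability.

- For each $\epsilon>0$, the number of $j$ with $|\log o_j|\le\epsilon$ is binomial with mean of order $pq/\sqrt{\log p}\to\infty$. Hence $v\to1/4$.
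- The variable $\sqrt{\pi_j/q}$ is dominated by, and converges to, $e^{z_j^2/4}$, which has mean $\sqrt2$. Hence $N_{1/2}\sim\sqrt2\,p\sqrt q$.
- Splitting at $z_j^2=2\log(1/q)$ gives $E\pi_j\asymp q\sqrt{\log p}$. By Chebyshev's inequality, $N_1\asymp pq\sqrt{\log p}$.
- A union bound gives $P(\max_jo_j>p)\le q\to0$.

Theorem 2 now gives the last three rows of Table 1.

For the first two rows, apply (7) and (10) to a predictor with $v_j=v$. Take $s=\lfloor p/4\rfloor$, so that $\delta$ is exponentially small. Equal weights give $x_j=1$. Weights proportional to $\pi_j$ give $x_j\ge c/q$, because the median inclusion probability is $O(q)$. In both cases $F_j=O(1/p)$.

**Table 1.** Relaxation times in Study 1, in probability as $p\to\infty$.

| Proposal | Relaxation time |
|---|---|
| Rule (4), equal weights | at least $cp$ |
| Rule (4), weights proportional to $\pi_j$ | at least $cp$ |
| Rule (4), best weights | $(\sqrt2+o(1))\,p^{1-\alpha/2}$ |
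| Square-root informed proposal | at least $(\sqrt2-o(1))\,p^{1-\alpha/2}$ |
| Uniform deletion, best weights | of order $p^{1-\alpha}\sqrt{\log p}$ |

Thus rule (4) still needs at least of order $p$ iterations when it is given the exact inclusion probabilities as weights.

### 3.2. Study 2: the full hierarchy

Formula (13) also applies to a posterior in which $g$ and $\sigma^2$ have the priors (3) and are integrated out. Let $p\log p=o(n)$ and $n'=a+n/2$. By equation (A.2) of PAP, the marginal likelihood of $A$ is proportional to
$$\int_0^\infty g^{-3/2}e^{-n/(2g)}(1+g)^{-k/2}\Big(1-\frac{g}{1+g}R_A^2\Big)^{-n'}dg,\qquad R_A^2=\frac{\|P_A\mathbf y\|^2}{\|\mathbf y\|^2+2b},$$
where $P_A$ projects onto the span of $\mathbf X_A$. Let $I_k$ be this integral for $R_A^2=0$, and take $\tilde p(k)=kq^k/I_k$. Choose $\mathbf y$ orthogonal to all columns except $\mathbf x_2$, such that $R^2:=R^2_{\{2\}}$ solves $(1-R^2)^{n'}=q$.

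A model without predictor 2 then has posterior weight $q^k$. A model with it has weight
$$q^{k-1}E_k\Big[\Big(1+\frac{R^2}{(1-R^2)(1+g)}\Big)^{-n'}\Big],$$
where $E_k$ refers to the normalized integrand of $I_k$.

Under $E_k$, the density of $1/g$ is a gamma density with shape $(k+1)/2$ and rate $n/2$, multiplied by a decreasing function. So $E_k[1/g]\le(k+1)/n$. Since $n'R^2=O(\log p)$, the displayed expectation is $1-O(p\log p/n)$ uniformly in $k$.

The posterior is therefore within a uniform factor $1+o(1)$ of the product law with $o_2=1$ and $o_j=q$ for $j\ge3$. Hence (A1)–(A3) hold with $\Lambda\to1$. With $m=pq$, the best relaxation time is $(1+o(1))\sqrt{mp}$ for rule (4), and of order $m$ for uniform deletion.

## 4. Conclusion

For diffuse posteriors, deleting in inverse proportion to the weights limits what any choice of weights can achieve. In Study 2 the optimum is the geometric mean of the typical model size and the number of predictors. Under the assumptions of Theorem 2, uniform deletion removes this loss.

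The results have three restrictions. The lower bounds do not concern posteriors that concentrate on one model. The constants in Lemma 1 are too crude for numerical conclusions at the dimensions simulated by PAP. The upper bounds concern chains on the model space and use the true inclusion probabilities, whose estimation we have not analyzed.

## Appendix A. Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** By (2), $p(A+j)\ge\frac{k}{k+1}\omega\,p(A)\ge\frac\omega2p(A)$. Given $A$ and $\vartheta$, the response is $\mathcal N(\mathbf 0,\Sigma_A)$. It therefore suffices to show
$$\Sigma_{A+j}\succeq\Sigma_A\qquad\text{and}\qquad\det\Sigma_{A+j}\le e(1+\Gamma)\det\Sigma_A.\tag{A.1}$$
If the ridge is off, then $\Sigma_A=\sigma^2(I+gP_A)$ and (A.1) is immediate.

If the ridge is on, put $G=\mathbf X_A\mathbf X_A^T$ and $c=1/(\lambda g\sigma^2)$. A singular value decomposition gives
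$$\Sigma_A=\sigma^2I+g\sigma^2\{I-(I+cG)^{-1}\},\qquad\det\Sigma_A=\sigma^{2n}\frac{\det(I+c'G)}{\det(I+cG)},$$
where $c'=(1+g)c$. Adding a predictor decreases neither $G$ nor $c$, which proves the first part of (A.1).

For the second part, first replace $\lambda$ by its value for size $k+1$. This changes at most $k$ eigenvalues of $\Sigma_A$, each by a factor at most $1+1/k$. So the determinant grows by a factor at most $e$. With the new $\lambda$, add $\mathbf x_j\mathbf x_j^T$ to $G$. This multiplies the determinant by
$$\frac{1+\mathbf x_j^T(I/c'+G)^{-1}\mathbf x_j}{1+\mathbf x_j^T(I/c+G)^{-1}\mathbf x_j}.$$
Diagonalizing $G$ shows that this ratio is at most $c'/c=1+g$, and also at most
$$1+(c'-c)\|\mathbf x_j\|^2\le1+\frac{n}{\lambda\sigma^2}\le1+\frac{300n}{\sigma^2}.\qquad\square$$

**Proof of Theorem 1.** Let $\mathcal L$ consist of the $\lceil p/2\rceil$ lightest predictors, and put $\nu(A)=|A\cap\mathcal L|$. Call $A$ *good* if $|A|<s$ and $\nu(A)\ge\ell$.

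At least $p/4$ predictors of weight at least $\bar w$ lie outside a good model. At least $\ell$ predictors of weight at most $\bar w$ lie inside it. So on good models the two quantities in (8) are at most $4x_j/p$ and $1/(\ell x_j^\theta)$. Using both expressions in (6),
$$F_j\le\min\{4x_j/p,\ 1/(\ell x_j^\theta)\}+\pi(A\text{ is not good}).\tag{A.2}$$

To bound the last term, fix $\vartheta\in\mathcal G$ and write $\pi_\vartheta=\pi(\cdot\mid\vartheta)$. Sum (9) over all $A$ with $|A|<s$ and $\nu(A)=l$, and over all added predictors in $\mathcal L\setminus A$. Each such $A$ admits at least $p/4$ additions, and each resulting model arises at most $l+1$ times. Hence
$$\frac{pq}{4}\,\pi_\vartheta(\nu=l,\ |A|<s)\le(l+1)\,\pi_\vartheta(\nu=l+1,\ |A|\le s).$$
For $l<2\ell$ we have $pq/4\ge2(l+1)$. Put $S_l=\pi_\vartheta(\nu\le l,\ |A|<s)$. Summing gives
$$S_l\le\tfrac12S_{l+1}+\tfrac12\pi_\vartheta(|A|=s)\qquad(l<2\ell).$$
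Iterating from $l=\ell-1$ yields $S_{\ell-1}\le2^{-\ell}+\pi_\vartheta(|A|=s)$. After integration over $\vartheta$, the last term of (A.2) is at most $2^{-\ell}+2\delta$.

The second inequality in (10) follows from $\min(y,z)\le y^{1-\tau}z^\tau$ and $\theta\tau=1-\tau$. $\square$

**Proof of Corollary 1.** Put $\xi=(p\mu^r)^{1/(r+1)}$, $s=\lceil e^2\xi\rceil$ and $\Gamma=4800n/\sigma_*^2$. Then $s\le p/4$ for large $n$, $s\log p=o(n)$, and $s/\sqrt n$ exceeds a positive power of $n$. Lemma 1 applies with $\omega=(\mu/(2s))^r$, so $\ell\asymp s/\sqrt n$. The leading term $2/\sqrt{p\ell}$ in (10) thus has the asserted order. It remains to bound $\delta$.

Normalize $\tilde p$ to equal the $r$-th power of the binomial mass function. Then $\tilde p(k)\le(\mu^k/k!)^r$, and $\tilde p(|A_*|)$ is bounded below. The weight of $A$ in (2) is at most $\tilde p(|A|)$, and
$$\sum_A\tilde p(|A|)\le\sum_k\Big(\frac{\xi^k}{k!}\Big)^{r+1}\le e^{(r+1)s},\qquad\sum_{|A|\ge s}\tilde p(|A|)\le2e^{-s}.\tag{A.3}$$
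By chi-squared tail bounds and $s\log p=o(n)$, with probability tending to one,
$$\tfrac34n\sigma_*^2\le\|\boldsymbol\varepsilon\|^2\le2n\sigma_*^2,\qquad\max_{|A|<s}\|P_{A\cup A_*}\boldsymbol\varepsilon\|^2\le\tfrac14n\sigma_*^2.\tag{A.4}$$
Divide all likelihoods by the likelihood at the true parameters. We bound three unnormalized posterior masses.

*Total mass.* In model $A_*$ consider the region $\|\boldsymbol\beta-\boldsymbol\beta_*\|\le1/n$, $1\le\sigma^2/\sigma_*^2\le1+1/n$, $n\le g\le2n$. There the likelihood ratio is bounded below, by (A.4). The eigenvalues of the prior precision lie in $[1/300,\ 1+|A_*|/\sigma_*^2]$, so the region has prior mass at least $cn^{-|A_*|-1}$. The weight of $A_*$ in (2) is at least $c/p$. Thus the total mass is at least $n^{-C}$.

*Large models.* Each marginal likelihood is a probability density in $\mathbf y$, so its ratio to the true likelihood has mean one. By (A.3) and Markov's inequality, models with $|A|\ge s$ have mass at most $e^{-s/2}$ with probability tending to one.

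*Small variances.* If $|A|<s$, then (A.4) gives $\|\mathbf y-\mathbf X_A\boldsymbol\beta_A\|^2\ge n\sigma_*^2/2$ for all $\boldsymbol\beta_A$. If also $\vartheta\notin\mathcal G$, then $x:=\sigma_*^2/\sigma^2>16$. The likelihood ratio is then at most $\exp\{\frac n2(\log x-x/2+2)\}\le e^{-n}$. By (A.3), this part has mass at most $e^{(r+1)s-n}$.

Hence $\delta\le n^C(e^{-s/2}+e^{(r+1)s-n})$. Like $2^{-\ell}$, this decays faster than any power of $p$. $\square$

## Appendix B. Proof of Theorem 2

Throughout, all models contain predictor 1, and sums over predictors omit it.

**Determination of the lower bound.** Fix $j$ with $v_j=v$, and let $E'$ denote expectation under $\pi(\cdot\mid j\in B)$. By reversibility, the stationary flow from $B-j$ to $B$ is at most $\min\{\pi(B-j)u_j(B-j),\ \pi(B)d_j(B)\}$. This remains true if the chain carries further parameters. Bounding the minimum by a weighted geometric mean and using (A1) gives
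$$F_j\le\Lambda\,\pi_j^\tau(1-\pi_j)^{1-\tau}\,E'\rho_j(B).\tag{B.1}$$

Put $D(B)=\sum_{i\in B-j}o_i^{\tau-1}$. Evenness and the weighted arithmetic-geometric mean inequality give
$$\rho_j(B)D(B)\le K\sum_{i\in B-j}\Big(\frac{u_i(B-i)}{o_i}\Big)^{1-\tau}d_i(B)^\tau\le K\sum_{i\in B-j}\Big\{(1-\tau)\frac{u_i(B-i)}{o_i}+\tau d_i(B)\Big\}.$$
Since $\pi(B)/o_i\le\Lambda\pi(B-i)$, a change of summation variable shows
$$E'\sum_{i\in B-j}\frac{u_i(B-i)}{o_i}\le\Lambda\,E'\sum_{i\notin B}u_i(B).$$
The proposal probabilities at each model sum to at most one. Therefore
$$E'[\rho_jD]\le K\Lambda\max(\tau,1-\tau).\tag{B.2}$$

By (A1), each indicator has conditional probability at least $o_i/(\Lambda+o_i)\ge\pi_i/\Lambda$, given all the others. Revealing the indicators one at a time shows that they dominate independent Bernoulli$(\pi_i/\Lambda)$ variables. For these independent variables, $D$ has mean
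$$\bar D=\Lambda^{-1}\sum_{i\ne j}\pi_i^\tau(1-\pi_i)^{1-\tau}=(1-o(1))N_\tau/\Lambda.$$
For $\tau<1$ this uses $\pi_i^\tau(1-\pi_i)^{1-\tau}\ge\pi_i^\tau-\pi_i$ and (A3).

The summands of $D$ are at most $\pi_{\min}^{\tau-1}$, and $N_\tau\pi_{\min}^{1-\tau}\ge(p-1)\pi_{\min}\gg\log p$. For fixed $\epsilon\in(0,1)$, Chernoff's bound therefore gives
$$\pi\big(D<(1-\epsilon)\bar D\mid j\in B\big)\le\exp(-\epsilon^2\bar D\pi_{\min}^{1-\tau}/2)=o(1/p).$$
Since $\rho_j\le1$, inequality (B.2) yields
$$E'\rho_j\le\frac{K\Lambda\max(\tau,1-\tau)}{(1-\epsilon)\bar D}+o(1/p).$$
Now use $N_\tau\le p$, (B.1) and (7), and let $\epsilon\downarrow0$. We obtain
$$T\ge(1-o(1))\frac{\pi_j^{1-\tau}(1-\pi_j)^\tau}{\max(\tau,1-\tau)}\cdot\frac{N_\tau}{K\Lambda^3}.$$
The first fraction is at least $v$, and it equals $2\sqrt v$ for $\tau=1/2$. This proves (i).

**Determination of the upper bound.** The difficulty is that each deletion is slow in models with unusually many light predictors. We show that these models do not affect the leading constant. The argument combines a Lyapunov estimate, as in Bakry et al. (2008), with a cutoff argument in the style of Agmon (1982).

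Put $r_j=t_j^\tau$, $h_j=t_j^{\tau-1}$ and $J=\{j:o_j>1/v\}$, and define
$$W_0=\sum_jr_j,\qquad W=W_0+|J|+1,\qquad H(B)=1+\sum_{i\in B}h_i,\qquad\bar h=\max_jh_j.$$
We have $\pi_j\le t_j\le\pi_j(1+t_j)\le(1+1/v)\pi_j$. Thus $\pi_j^\tau\le r_j\le\pi_j^\tau+(1+1/v)\pi_j$. Also $|J|\le2N_1$, and $h_j\le1$ for $j\in J$. Consequently
$$N_\tau\le W\le N_\tau+O(N_1),\qquad W/\bar h\ge(p-1)\pi_{\min}\gg\log p.\tag{B.3}$$

For large $p$, both proposals in (ii) satisfy $u_j\ge r_j/(2W)$ and $d_j(B)\ge h_j/(2H(B))$. For rule (4) this uses $w_1=1/2$ and $W_0\ge1$. Let $\Delta(B)=\max\{W,H(B)\}$. Since $o_jh_j\ge r_j$, the stationary MH flow from $B-j$ to $B$ is at least
$$c(B,j):=\frac{\pi(B-j)\,r_j}{2\Lambda\Delta(B)}.$$
The Dirichlet form of the chain therefore dominates
$$\mathcal E(f)=\sum_B\sum_{j\in B}c(B,j)\{f(B)-f(B-j)\}^2.$$
We have $r_j/o_j\le h_j$, with equality for $j\notin J$. Together with (A1) and the monotonicity of $\Delta$, this gives
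$$\frac{H(B)-1-|J|}{2\Lambda^2\Delta(B)}\le\sum_{j\in B}\frac{c(B,j)}{\pi(B)}\le\frac12,\qquad\sum_{j\notin B}\frac{c(B+j,j)}{\pi(B)}\le\frac{W_0}{2\Lambda\Delta(B)}.\tag{B.4}$$
Fix $\epsilon\in(0,1)$ and put $H_0=(1+2\epsilon)\Lambda W$. Norms below are taken in $L^2(\pi)$.

*Step 1: functions supported on large values of $H$.* Apply $(x-y)^2\ge\frac{\epsilon}{1+\epsilon}x^2-\epsilon y^2$ on each edge, with $x$ the value at the larger model. By (B.4),
$$\mathcal E(\varphi)\ge\sum_B\pi(B)\varphi(B)^2\,\frac{\epsilon}{2\Lambda\Delta(B)}\Big\{\frac{H(B)}{(1+\epsilon)\Lambda}-W\Big\}.$$
If $\varphi$ vanishes on $\{H\le H_0\}$, it follows that
$$\mathcal E(\varphi)\ge\gamma\|\varphi\|^2,\qquad\gamma=\frac{\epsilon}{2\Lambda^2}\Big(\frac1{1+\epsilon}-\frac1{1+2\epsilon}\Big).\tag{B.5}$$
Since $\Lambda$ is bounded, $\gamma$ stays away from zero.

*Step 2: tails of an arbitrary function.* Let $f$ have mean zero and norm one, and put
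$$Q(x)=\sum_{B:\,H(B)>x}\pi(B)f(B)^2.$$
Let $\psi$ be a $[0,1]$-valued function of $H$ that is constant on $\{H\le x\}$ and changes by at most $\eta$ along any edge. The increment of $\psi f$ along an edge equals
$$\psi(B-j)\{f(B)-f(B-j)\}+f(B)\{\psi(B)-\psi(B-j)\}.$$
The second term vanishes unless $H(B)>x$. Minkowski's inequality and (B.4) give
$$\sqrt{\mathcal E(\psi f)}\le\sqrt{\mathcal E(f)}+\eta\sqrt{Q(x)}.\tag{B.6}$$

Take $\eta=\sqrt\gamma/2$ and $x\ge H_0$, and let $\psi$ rise linearly from 0 at $x$ to 1 at $x+\bar h/\eta$. Then (B.5) and (B.6) imply
$$Q(x+\bar h/\eta)\le2\mathcal E(f)/\gamma+Q(x)/2.$$
Starting from $H_0$, iterate this $\lfloor\epsilon\eta W/\bar h\rfloor$ times. By (B.3), this number is much larger than $\log p$. With $H_1=H_0+\epsilon W$ we obtain, for large $p$,
$$Q(H_1)\le4\mathcal E(f)/\gamma+p^{-2}.\tag{B.7}$$

*Step 3: the remaining models.* Let $\chi$ fall linearly from 1 at $H_1$ to 0 at $H_1+\epsilon W$. It changes by at most $\eta'=\bar h/(\epsilon W)=o(1)$ along an edge. On every edge where $\chi f$ has a nonzero increment,
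$$\Delta(B)\le H_1+\epsilon W+\bar h\le(1+5\epsilon)\Lambda W.$$
Put $\kappa=\max_j\pi_j/r_j$, so that $v^2\le\kappa\le1$. Then (A2) gives
$$\operatorname{Var}_\pi(\chi f)\le U\,\mathcal E(\chi f),\qquad U=2(1+5\epsilon)\Lambda^3\kappa W.$$
Here $U\to\infty$ and $U=O(p)$. The triangle inequality for standard deviations, (B.6) and (B.7) now yield
$$1\le\sqrt U\Big\{\sqrt{\mathcal E(f)}+\eta'\sqrt{Q(H_1)}\Big\}+\sqrt{Q(H_1)}\le(1+o(1))\sqrt{U\mathcal E(f)}+o(1),$$
uniformly in $f$. Since $\epsilon$ was arbitrary, $T\le(2+o(1))\Lambda^3\kappa W$. By (B.3), this is $O(N_\tau)$.

Finally, let $\theta=1$. Then $W\sim N_{1/2}$ by (A3) and (B.3). Moreover, $\pi_j/r_j$ equals $\sqrt{v_j}$ for $j\notin J$ and $\pi_j\sqrt v$ for $j\in J$, so $\kappa\le\sqrt v$. This proves (ii). Combining it with (i) for $K=1$ gives (13). $\square$
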